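\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\dc}{\delta_\square}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Sharp concentration of degrees]{Sharp concentration of degrees in Exponential Random Graph Models, and its failure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the extreme degrees of dense exponential random graph models with parameters of either sign. Conditionally on any isolated maximizer of the limiting variational problem, the exact exponential rate is found for the event that some scaled degree lies in a given interval. When the maximizer is constant and satisfies an explicit stability condition, a uniform Cram\'er type formula is proved for the largest deviation of a degree from the mean degree, and a Gumbel limit follows. The condition holds for every two star model, for every model with non negative interactions (critical points included), and for almost every parameter which has a constant maximizer. It cannot be dropped: an explicit model converges in the cut metric to the constant $1/4$, while its maximum scaled degree converges to $3/4$.
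\end{abstract}

\maketitle

\section{Introduction}

Convergence of a dense random graph in the cut metric controls most of its degrees, but says nothing about the extreme ones. For the two star model with positive interaction, away from the critical point, Mukherjee \cite{M} proved that all the scaled degrees are within $\delta$ of one common value outside an event of probability $e^{-\Omega(n)}$, and asked whether other models behave in the same way. The present paper finds the constant in this exponent, follows the tail down to the true size of the largest deviation, and gives a criterion for such concentration in models with parameters of either sign.

\subsection{Definition of the model}
Let $\mathcal X_n$ be the set of adjacency matrices of simple graphs on $[n]$, and put $N=n-1$. For $x\in\mathcal X_n$ with degrees $d_1,\dots,d_n$, write
\[a_i=d_i/N,\qquad q=\av_i a_i,\qquad \bar d=Nq,\]
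where $\av$ denotes an average. For a graph $F$ and a symmetric matrix $A$, let $t(F,A)$ be the average of $\prod_{uv\in E(F)}A_{\varphi(u)\varphi(v)}$ over injective maps $\varphi:V(F)\to[n]$.

Fix simple graphs $G_1,\dots,G_l$ without isolated vertices, with $e_1,\dots,e_l$ edges. Here $G_1$ is a single edge and $e_r\ge2$ for $r\ge2$. Fix any $\beta\in\R^l$. The exponential random graph model (ERGM) is
\[\P(x)\propto e^{H(x)},\qquad H(x)=nN\sum_{r=1}^l\beta_{r,n}\,t(G_r,x),\qquad \beta_{r,n}=\beta_r+O(1/n).\]
The $O(1/n)$ term accommodates the scaling of \cite{M}. The numbers $\beta_2,\dots,\beta_l$ are called the interactions. Throughout, $n$ is large, and $c,C$ are positive constants free of $n$ which may change from line to line.

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Graphs are identified with their step graphons, and graphons at cut distance $\dc$ zero are identified; see \cite{Lov}. Let $I(z)=z\log z+(1-z)\log(1-z)$, let $t(F,W)$ be the homomorphism density, and set
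\[\cF(W)=\sum_r\beta_rt(G_r,W)-\frac12\iint I(W),\qquad L(z)=\sum_r\beta_rz^{e_r}-\frac12I(z).\]
By \cite[Theorems 3.1 and 3.2]{CD} and the large deviation lower bound of \cite{CV}, the set $\cM$ of maximizers of $\cF$ is non empty and compact, and for every $\eta>0$ and $W\in\cM$,
\begin{equation}\label{CD}
\P(\dc(x,\cM)>\eta)\le e^{-c(\eta)n^2},\qquad \P(\dc(x,W)\le\eta)=e^{-o(n^2)}.
\end{equation}
(The Hamiltonian of \cite{CD} differs from $H$ by $O(n)$, which does not affect \eqref{CD}.)

\begin{defn}
A \emph{phase} is an isolated point $W$ of $\cM$. Given a phase, fix $\eta_0>0$ such that no other maximizer is within $2\eta_0$ of $W$, and set
\[B_W=\{x:\dc(x,W)\le\eta_0\},\qquad \P_W=\P(\,\cdot\mid B_W).\]
If the maximizer is unique take $\eta_0=1$, so that $\P_W=\P$.
\end{defn}

It follows from \eqref{CD} that for every $\eta>0$,
\begin{equation}\label{phase}
\P_W(\dc(x,W)>\eta)\le e^{-c(\eta)n^2}.
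\end{equation}
A constant maximizer $p$ lies in $(0,1)$ and satisfies $L'(p)=0$. It is called \emph{critical} if $L''(p)=0$.

\subsection{Previous work}
After \cite{M}, the closest result is that of Bresler, Nagaraj and Nichani \cite{BNN}. For non negative interactions and a non critical phase, they prove uniform concentration of the degrees with error $e^{-\Omega(n)}$. Their tool is the cavity method, which studies the edges at one vertex given the rest of the graph. That idea is the starting point here as well. Miao and Zhao \cite{MZ} obtain localization and cumulant bounds for these conditional laws at critical points, assuming non negative interactions and a unique maximizer.

On the scale of fluctuations, Mukherjee and Xu \cite{MX} prove limit theorems for the edge count and for degrees in the two star model, including at its critical point. For non negative interactions, Ganguly and Nam \cite{GN} prove Gaussian concentration at high temperature, and Winstein \cite{W} proves a central limit theorem for a single degree in non critical phases; see also \cite{MW}. The variance in \eqref{s} below is the one found in \cite{W}. Interactions of either sign are treated in \cite{SS,LLL}, under a Dobrushin condition or as small perturbations of a high temperature model. For the Erd\H os--R\'enyi graph, the Gumbel law of the maximum degree is due to Bollob\'as \cite{B}.

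For interacting models, neither the exponent nor the limit law of the extreme degrees seems to have been determined before, even in the two star case.

\subsection{The rate function defined}
For a graphon $W$ and a measurable $f:[0,1]\to[0,1]$, let
\[\Gamma_W(f)=\sum_r\beta_r\sum_{u\in V(G_r)}\int\prod_{v:\,uv\in E(G_r)}f(z_v)\prod_{vw\in E(G_r-u)}W(z_v,z_w)\prod_{v\ne u}dz_v.\]
This is the energy of one extra vertex attached to $W$ with profile $f$. For $a\in[0,1]$ set
\[\Lambda_W(a)=\sup\Big\{\Gamma_W(f)-\int I(f):\int f=a\Big\},\qquad J_W(a)=\sup_{b\in[0,1]}\Lambda_W(b)-\Lambda_W(a).\]
For a constant maximizer $p$ the function $J_p$ is explicit (Lemma \ref{formula}).

\begin{defn}
A constant phase $p$ is \emph{stable} if $J_p(a)>0$ for all $a\ne p$ and $J_p''(p)>0$.
\end{defn}

\subsection{Outline}
Section 2 computes the conditional law of one degree to exponential order, and shows that edges may be replaced by their conditional means in subgraph counts. Section 3 shows that all phases are stable when the interactions are non negative, and that a constant maximizer is a stable phase for all $\beta$ outside a Lebesgue null set.

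Section 4 contains the three main results. In every phase $W$, constant or not, and for every interval $S\subset[0,1]$ of positive length,
\[\P_W(a_i\in S\text{ for some }i)=\exp\{-n\inf_SJ_W+o(n)\}.\]
In every stable phase $p$, critical or not, the standardized degrees $T_i$ satisfy
\[\P_p(\max_i|T_i|>\tau)=\big(1-e^{-n\Psi(\tau)}\big)\exp\{O(\tau^3/\sqrt n)+o(1)\}\]
uniformly for $0\le\tau\le c\sqrt n$, where $\Psi$ is the two sided normal tail. Finally, in a constant phase with $L''(p)<0$ and $J_p''(p)>0$, stability is necessary for uniform concentration, even in probability.

Section 5 works out the two star and edge triangle models, and gives a model in which concentration fails. One deterministic lemma is proved in the appendix.

\section{Simplifying the model}

A rooted graph $F$ has zero, one or two distinguished vertices, which are non adjacent if there are two. For a matching tuple $\mathbf i$ of distinct elements of $[n]$, define $t_{\mathbf i}(F,A)$ like $t(F,A)$, averaging only over the injections which send the roots to $\mathbf i$. Write $G^u$ for $G$ rooted at $u$. For an edge $uv$, write $G^{uv}$ for $G$ with that edge deleted, rooted at $(u,v)$.

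\subsection{Removing one vertex}
Let $y$ be the graph induced by $x$ on $\{2,\dots,n\}$, so that $\dc(x,y)=O(1/n)$. Separating the injections which use vertex $1$ gives
\begin{equation}\label{split}
H(x)=H_0(y)+N\sum_r\beta_{r,n}\sum_{u\in V(G_r)}t_1(G_r^u,x)
\end{equation}
for some function $H_0$.

\begin{lem}\label{cavity}
The map $(W,a)\mapsto J_W(a)$ is uniformly continuous, with the metric $\dc$ in the first variable. Moreover, uniformly in $y$ and in $0\le k\le N$,
\[\frac1N\log\P(d_1=k\mid y)=-J_y(k/N)+o(1).\]
\end{lem}

\begin{proof}
Replacing one factor at a time gives
\begin{equation}\label{lip}
|\Gamma_W(f)-\Gamma_{W'}(f')|\le C(\|W-W'\|_\square+\|f-f'\|_1).
\end{equation}
Indeed, when the factor of an edge $vw$ is replaced and all other variables are fixed, the remaining factors form a function of $z_v$ times a function of $z_w$, both with values in $[0,1]$. As $\Lambda_W$ is invariant under relabeling of $W$, this gives $|\Lambda_W-\Lambda_{W'}|\le C\dc(W,W')$. If $\int f=a$, a convex combination $f'$ of $f$ with $0$ or with $1$ has any prescribed mean $a'$ and satisfies $\|f-f'\|_1=|a-a'|$. Since $I$ is bounded and uniformly continuous, $\Lambda_W$ has a modulus of continuity free of $W$. The first claim follows.

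Let $\xi=(x_{1j})_{j\ge2}$, regarded as a step function on $[0,1]$. By \eqref{split}, $H(x)=H_0(y)+N\Gamma_y(\xi)+O(1)$. It is enough to prove that, uniformly,
\begin{equation}\label{row}
\frac1N\log\sum_{\xi:\,|\xi|=k}e^{N\Gamma_y(\xi)}=\Lambda_y(k/N)+o(1),
\end{equation}
because the sum over the $n$ values of $k$ then has exponential rate $\sup\Lambda_y+o(1)$.

Fix $\eta>0$. By the weak regularity lemma \cite{FK}, there is a partition of the vertices of $y$ into at most $K(\eta)$ classes, of sizes $N_b$, and a graphon $W'$ constant on products of classes with $\|y-W'\|_\square\le\eta$. By \eqref{lip}, replacing $y$ by $W'$ changes both sides of \eqref{row} by $O(\eta)$. Now $\Gamma_{W'}(f)$ depends only on the class averages of $f$. Group the vectors $\xi$ by their class counts $(k_b)$. There are at most $n^{K(\eta)}$ groups, and the size of a group is
\[\prod_b\binom{N_b}{k_b}=\exp\Big\{-\sum_bN_bI(k_b/N_b)+O_\eta(\log n)\Big\}.\]
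So for $W'$ the left side of \eqref{row} is, up to $o(1)$, the maximum of $\Gamma_{W'}(f)-\int I(f)$ over functions with mean $k/N$ which take a value of the form $k_b/N_b$ on each class $b$.

By Jensen's inequality, the supremum defining $\Lambda_{W'}(k/N)$ may be restricted to functions with a constant value $f_b$ on each class. Rounding each $N_bf_b$ up or down, keeping the sum equal to $k$, changes the objective by $O_\eta(\log n/n)$. Thus \eqref{row} holds for $W'$. Letting $n\to\infty$ and then $\eta\to0$ finishes the proof.
\end{proof}

\subsection{Replacing edges by their conditional means}
For a pair $e$, let $x^{+e}$ and $x^{-e}$ be $x$ with $e$ present and absent, and put $\partial_eg=g(x^{+e})-g(x^{-e})$. Define
\begin{equation}\label{field}
h_{ij}(A)=\sum_r\beta_{r,n}\sum_{(u,v)}t_{ij}(G_r^{uv},A),
\end{equation}
where $(u,v)$ runs over ordered pairs of adjacent vertices of $G_r$. Then $h_{ij}(x)=\partial_{ij}H$. With $\sigma(z)=e^z/(1+e^z)$, the inverse function of $I'$, the conditional mean of $x_e$ under $\P$ given all other pairs is
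\[m_e=\sigma(h_e(x)).\]
These numbers lie in a fixed compact subset of $(0,1)$. By \eqref{field}, $\partial_em_e=0$, and
\begin{equation}\label{infl}
|\partial_em_{e'}|\le C/n\ \text{ for all }e,e',\qquad |\partial_em_{e'}|\le C/n^2\ \text{ if }e\cap e'=\emptyset.
\end{equation}

The next lemma adapts to a single phase the method of Chatterjee \cite{C}, which was applied to ERGMs in \cite{CDey}. Norms in it are suprema over $\mathcal X_n$.

\begin{lem}\label{stein}
Let $W$ be a phase and $K$ a constant. Let $Y=\sum_{e\in\mathcal E}c_e(x)(x_e-m_e)$, where $\mathcal E$ is a set of pairs and
\[\sum_{\mathcal E}\|c_e\|\le K,\qquad \sum_{\mathcal E}\|\partial_ec_e\|\le\frac Kn,\qquad \max_{\mathcal E}\|\partial_eY\|\le\frac Kn,\qquad \sum_{\mathcal E}\|c_e\|\,\|\partial_eY\|\le V.\]
Then $\P_W\big(|Y|>C(\sqrt{V\ell}+\ell/n)\big)\le4e^{-\ell}$ for all $\ell\ge1$, where $C=C(K)$.
\end{lem}

\begin{proof}
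The event $\{x^{+e},x^{-e}\in B_W\}$ does not involve $x_e$, and on it the conditional mean of $x_e$ under $\P_W$ is $m_e$. By \eqref{phase} it has $\P_W$-probability at least $1-e^{-cn^2}$. So for any function $g$,
\[\E_W[(x_e-m_e)g]=\E_W[m_e(1-m_e)\partial_eg]+O(\|g\|e^{-cn^2}).\]
Take $g=c_ee^{\lambda Y}$ with $0\le\lambda\le n$. Then $\|g\|\le\|c_e\|e^{Kn}$, and
\[|\partial_eg|\le e^Ke^{\lambda Y}\big(\|\partial_ec_e\|+\lambda\|c_e\|\|\partial_eY\|\big).\]
Summing over $e$ shows that $M(\lambda)=\E_We^{\lambda Y}$ satisfies
\[M'(\lambda)\le C(1/n+\lambda V)M(\lambda)+Ce^{Kn-cn^2}.\]
Hence $M(\lambda)\le2\exp\{C(\lambda/n+\lambda^2V)\}$. Apply Markov's inequality with $\lambda=\min(n,\sqrt{\ell/V})$, and repeat the argument for $-Y$.
\end{proof}

\begin{lem}\label{replace}
Let $W$ be a phase and $F$ a fixed rooted graph. Let $Y$ be the average $t_{\mathbf i}(F,\cdot)$ in which one edge $\alpha_0$ of $F$ carries the matrix $x-m$, and each other edge carries either $x$ or $m$. Then for all $\ell\ge1$,
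\[\P_W(|Y|>C\sqrt{\ell/n})\le4e^{-\ell}.\]
If $\alpha_0$ contains no root, then $\P_W(|Y|>C\ell/n)\le4e^{-\ell}$.
\end{lem}

\begin{proof}
As $|Y|\le1$, one may assume $\ell\le n$. Grouping the injections by the value of $\varphi(\alpha_0)$ gives $Y=\sum_ec_e(x_e-m_e)$. If $\gamma_e$ is the proportion of injections with $\varphi(\alpha_0)=e$, then $\sum_e\gamma_e=1$ and $\|c_e\|\le\gamma_e$. By injectivity, $c_e$ depends on $x_e$ only through its $m$ factors, so $\|\partial_ec_e\|\le C\gamma_e/n$.

By \eqref{infl}, flipping $x_e$ changes the factor of an edge $\alpha$ by at most
\[1\{\varphi(\alpha)=e\}+\frac Cn1\{\varphi(\alpha)\cap e\ne\emptyset\}+\frac C{n^2}.\]
Every $\alpha$ has an endpoint which is not a root. Averaging over $\varphi$ therefore gives $\|\partial_eY\|\le C/n$ for all $e$, and $\|\partial_eY\|\le C/n^2$ if $e$ avoids $\mathbf i$. So Lemma \ref{stein} applies with $V=C/n$. If $\alpha_0$ contains no root, then $\gamma_e=0$ unless $e$ avoids $\mathbf i$, and it applies with $V=C/n^2$.
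\end{proof}

\section{Identification of the stable phases}

Write $D(a\|p)=I(a)-I(p)-I'(p)(a-p)$ for the Bernoulli relative entropy, and set
\[\psi_k(z)=z^k-1-k(z-1),\qquad \kappa(z)=\sum_{r\ge2}\beta_rz^{e_r-2}\sum_{u\in V(G_r)}\deg u\,(\deg u-1).\]
Note that $\psi_k\ge0$ on $[0,\infty)$ for $k\ge1$.

\begin{lem}\label{formula}
If the constant $p$ belongs to $\cM$, then
\begin{equation}\label{Jp}
J_p(a)=D(a\|p)-\sum_{r\ge2}\beta_rp^{e_r}\sum_{u\in V(G_r)}\psi_{\deg u}(a/p),\qquad J_p''(p)=\frac1{p(1-p)}-\kappa(p).
\end{equation}
\end{lem}

\begin{proof}
As $\Gamma_p(f)$ depends only on $\int f$, Jensen's inequality gives
\begin{equation}\label{Lp}
\Lambda_p(a)=\sum_r\beta_r\sum_{u\in V(G_r)}a^{\deg u}p^{e_r-\deg u}-I(a).
\end{equation}
Let $W_\eta$ equal $a$ where exactly one coordinate is less than $\eta$, and $p$ elsewhere. Then
\[0\ge\cF(W_\eta)-\cF(p)=\eta(\Lambda_p(a)-\Lambda_p(p))+O(\eta^2).\]
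So $p$ maximizes $\Lambda_p$, and $J_p(a)=\Lambda_p(p)-\Lambda_p(a)$. Adding $\Lambda_p'(p)(a-p)=0$ to the right side gives \eqref{Jp}.
\end{proof}

\begin{prop}\label{stable}
\leavevmode
\begin{enumerate}
\item[(a)] If $\beta_2,\dots,\beta_l\ge0$, every maximizer is a stable constant phase.
\item[(b)] If $\beta_2,\dots,\beta_l\le0$, every constant phase is stable.
\item[(c)] For all $\beta\in\R^l$ outside a Lebesgue null set, the following holds: if $\cM$ contains a constant $p$, then $\cM=\{p\}$ and $p$ is stable.
\end{enumerate}
\end{prop}

A gap of the kind in (a) is also used in \cite{BNN} and \cite{MZ}. The short proof is included to cover all non negative interactions at once.

\begin{proof}
(a) By \cite[Theorems 4.1 and 4.2]{CD}, the maximizers are exactly the constants which maximize $L$. They are finite in number, since $L$ is analytic on $(0,1)$ and $|L'|\to\infty$ at the endpoints. If all the interactions vanish then $J_p=D(\cdot\|p)$, so assume that they do not.

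For $z\ge0$ with $z\ne1$, the quantity $\psi_k(z)/k=(z-1)(k^{-1}\sum_{j<k}z^j-1)$ is strictly increasing in $k$. For $r\ge2$, the degrees of $G_r$ lie in $[1,e_r]$ and add up to $2e_r$. They are not all equal to $e_r$, as $G_r$ has at least three vertices. Hence
\[\sum_u\psi_{\deg u}(z)<2\psi_{e_r}(z),\qquad \sum_u\deg u\,(\deg u-1)<2e_r(e_r-1).\]
Since $L'(p)=0$, one has $2(L(p)-L(a))=D(a\|p)-2\sum_{r\ge2}\beta_rp^{e_r}\psi_{e_r}(a/p)$. Comparing with \eqref{Jp} gives $J_p(a)>2(L(p)-L(a))\ge0$ for $a\ne p$, and $J_p''(p)>-2L''(p)\ge0$.

(b) In this case \eqref{Jp} gives $J_p\ge D(\cdot\|p)$ and $\kappa(p)\le0$.

(c) For $p\in(0,1)$ and $b=(\beta_2,\dots,\beta_l)$, let $\beta_1(p,b)$ be the solution of $L'(p)=0$. For this parameter,
\[\cF(W)-\cF(p)=\sum_{r\ge2}\beta_r\Big[t(G_r,W)-p^{e_r}-e_rp^{e_r-1}\iint(W-p)\Big]-\frac12\iint D(W\|p).\]
Let $\mathcal K$ be the relatively closed set of pairs $(p,b)$ for which this is non positive for every $W$. Suppose that $(p,\lambda b)\in\mathcal K$ for some $\lambda>1$. The sums in the last display and in \eqref{Jp} are linear in $b$, and $J_p\ge0$ at $(p,\lambda b)$. So at $(p,b)$,
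\[\cF(W)-\cF(p)\le-\frac{1-\lambda^{-1}}2\iint D(W\|p),\qquad J_p\ge(1-\lambda^{-1})D(\cdot\|p).\]
Thus $p$ is the unique maximizer and is stable.

The points of $\mathcal K$ with no such $\lambda$ form a Borel set. For each $p$, this set meets each open ray from the origin of $b$-space at most once, so it is null. Its image under the smooth map $(p,b)\mapsto(\beta_1(p,b),b)$ is null as well.
\end{proof}

\section{Statement and proofs of main results}

For a stable phase $p$, fix a positive Lipschitz function $s$ on $[0,1]$ such that
\begin{equation}\label{s}
s(z)^{-2}=\frac1{z(1-z)}-\kappa(z)
\end{equation}
in a neighborhood of $p$. In particular $s(p)^2=1/J_p''(p)$. Set
\[T_i=\frac{d_i-\bar d}{s(q)\sqrt N},\]
and for $\tau\in\R$ let $\Psi(\tau)$ be the probability that a standard normal variable exceeds $\tau$ in absolute value.

\begin{thm}\label{rate}
Let $\beta\in\R^l$ be arbitrary.
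\begin{enumerate}
\item[(a)] If $W$ is a phase and $S\subset[0,1]$ is a non empty finite union of intervals of positive length, then
\[\lim_{n\to\infty}\frac1n\log\P_W(a_i\in S\text{ for some }i)=-\inf_{a\in S}J_W(a).\]
\item[(b)] Let $\mathcal Z=\{a:J_W(a)=0\text{ for some }W\in\cM\}$. Whether or not the maximizers are isolated, $\P(\max_i\operatorname{dist}(a_i,\mathcal Z)>\delta)\le e^{-c(\delta)n}$ for every $\delta>0$.
\end{enumerate}
\end{thm}

\begin{thm}\label{cramer}
Let $p$ be a stable phase, critical or not. There are $c,C>0$ such that, uniformly in $0\le\tau\le c\sqrt n$,
\begin{equation}\label{main}
\left|\log\frac{\P_p(\max_i|T_i|>\tau)}{1-e^{-n\Psi(\tau)}}\right|\le\frac{C\tau^3}{\sqrt n}+o(1).
\end{equation}
Further, if $b_n$ is defined by $n\Psi(b_n)=1$, then for every $z\in\R$,
\begin{equation}\label{gumbel}
\P_p\Big(\frac{\max_i|d_i-\bar d|}{s(p)\sqrt N}\le b_n+\frac z{b_n}\Big)\longrightarrow\exp(-e^{-z}).
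\end{equation}
If $p$ is not critical, \eqref{gumbel} also holds with $Np$ in place of $\bar d$.
\end{thm}

\begin{thm}\label{hub}
Let $p$ be a constant phase with $L''(p)<0$ and $J_p''(p)>0$, and suppose that $J_p(a)=0$ for some $a\ne p$. Then there is $\delta>0$ such that
\[\P_p(\max_i|a_i-p|>\delta)\longrightarrow1.\]
\end{thm}

Thus, among constant phases with $L''(p)<0$ and $J_p''(p)>0$, the degrees concentrate uniformly if and only if the phase is stable. The first theorem follows quickly from Section 2.

\begin{proof}[Proof of Theorem \ref{rate}]
(a) By exchangeability, the probability lies between $\P_W(a_1\in S)$ and $n\P_W(a_1\in S)$. Fix $\eta<\eta_0/2$. By \eqref{phase}, $\dc(y,W)\le\eta$ outside an event of probability $e^{-cn^2}$. Every completion of such a $y$ lies in $B_W$, so the conditional law of $d_1$ is the same under $\P_W$ and $\P$. By Lemma \ref{cavity}, for all such $y$,
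\[\Big|\frac1n\log\P_W(a_1\in S\mid y)+\inf_SJ_W\Big|\le\omega(\eta)+o(1),\]
where $\omega(\eta)\to0$ as $\eta\to0$. Average over $y$, let $n\to\infty$, and then let $\eta\to0$.

(b) By continuity and compactness, $J_W(a)$ is bounded below by a positive constant over $W\in\cM$ and $\operatorname{dist}(a,\mathcal Z)\ge\delta$. The claim follows from \eqref{CD}, Lemma \ref{cavity} and a union bound.
\end{proof}

The other two theorems need finer control of the matrix $m$. For $i\ne j$ put
\[U_{ij}=m_{ij}-q,\qquad \bar U=\av_{ij}U_{ij},\qquad R_{ij}=h_{ij}(x)-h_{ij}(m).\]
For matrices, $\|A\|_\infty=\max_{i\ne j}|A_{ij}|$ and $\|A\|_2^2=\av_{i\ne j}A_{ij}^2$. Also set $h(z)=2\sum_r\beta_re_rz^{e_r-1}$, so that $h-I'=2L'$. The first lemma is deterministic, and its proof is in the appendix. It is valid at critical points because $U$ is centered at the observed density $q$.

\begin{lem}\label{det}
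Let $p$ be a constant phase with $J_p''(p)>0$. There are $\delta_0,C>0$ such that, for large $n$, if
\begin{equation}\label{hyp}
\dc(x,p)\le\delta_0,\qquad\max_i|a_i-p|\le\delta_0,\qquad\|R\|_\infty\le\delta_0,
\end{equation}
then $\|U\|\le C(\|R\|+|\bar U|+1/n)$, both for $\|\cdot\|=\|\cdot\|_\infty$ and for $\|\cdot\|=\|\cdot\|_2$.
\end{lem}

Decrease $\delta_0$ so that $2\delta_0<\min(\eta_0,p,1-p)$ and, when $p$ is stable, \eqref{s} holds for $|z-p|\le\delta_0$. The second lemma evaluates, to second order, the total weight of all ways of adding an edge at a vertex.

\begin{lem}\label{second}
Let $p$ be a stable phase. There is $c_0>0$ with the following property. For $\log n\le\ell\le c_0n$ and $\eps=\sqrt{\ell/n}$, there is an event $\cG_\ell$ with $\P_p(\cG_\ell)\ge1-e^{-\ell}$ on which \eqref{hyp} holds, $L'(q)=O(\eps^2)$, and for every $i$,
\begin{equation}\label{birth}
a_i=q+O(\eps),\qquad \av_j(1-x_{ij})e^{h_{ij}(x)}=a_i\exp\Big\{-\frac{a_i-q}{s(q)^2}+O(\eps^2)\Big\}.
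\end{equation}
\end{lem}

\begin{proof}
By \eqref{phase}, Theorem \ref{rate}(a) and stability, the first two bounds in \eqref{hyp} fail with probability at most $e^{-cn}$. Let $\cG_\ell$ be the event that they hold, together with the $O(n^2)$ instances of Lemmas \ref{stein} and \ref{replace} used below, each taken with $4\ell$ in place of $\ell$. Its probability is at least $1-e^{-\ell}$ if $c_0$ is small.

Replacing $x$ by $m$ one edge at a time, Lemma \ref{replace} gives
\[\|R\|_\infty=O(\eps),\qquad\bar U=O(\eps^2),\qquad a_i=\av_jm_{ij}+O(\eps).\]
So \eqref{hyp} holds for small $c_0$, and Lemma \ref{det} gives $\|U\|_\infty\le C_1\eps$ for a constant $C_1$. In particular $a_i=q+O(\eps)$.

Let $\chi$ be the projection of $\R$ onto $[-C_1\eps,C_1\eps]$. For $i\ne k$ consider
\[Y=\frac1n\sum_{j\ne i,k}(x_{ij}-m_{ij})\chi(U_{jk}).\]
Its coefficients are bounded by $C_1\eps/n$. For $j,j'\notin\{i,k\}$, \eqref{infl} shows that $|\partial_{ij}U_{j'k}|$ is at most $C/n$ if $j'=j$, and at most $C/n^2$ otherwise. It also gives $|\partial_{ij}m_{ij'}|\le C/n$. Hence $|\partial_{ij}Y|\le C\eps/n+C/n^2\le C\eps/n$. Lemma \ref{stein} applies with $V=C\eps^2/n$ and gives $Y=O(\eps^2)$.

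On $\cG_\ell$ the truncation has no effect, and $m_{ij}=q+O(\eps)$. Therefore $\av_{j\ne i,k}(x_{ij}-q)U_{jk}=O(\eps^2)$ for all $i\ne k$. Using this once in each of the two indices, for $b,b'\in\{0,1\}$,
\begin{equation}\label{lin}
\av_{j,k\ne i,\ j\ne k}\ x_{ij}^b\,U_{jk}\,x_{ik}^{b'}=q^{b+b'}\bar U+O(\eps^2)=O(\eps^2).
\end{equation}

Now let $F$ have one root, of degree $g$, and at most $\max_r|V(G_r)|$ vertices. In $t_i(F,x)$, replace $x$ by $m$ on the edges which avoid the root. By the second part of Lemma \ref{replace}, this costs $O(\eps^2)$. Expand $m=q+U$. Terms with two or more factors $U$ are $O(\eps^2)$. A term with one such factor is, up to $O(1/n)$, a bounded multiple of an average in \eqref{lin}. Thus
\begin{equation}\label{star}
t_i(F,x)=a_i^g\,q^{|E(F)|-g}+O(\eps^2).
\end{equation}

By \eqref{field}, $\av_jh_{ij}(x)$ and $\av_jx_{ij}h_{ij}(x)$ are linear combinations of such rooted densities. Moreover
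\[\sum_r\beta_r\sum_u(\deg u)\,a_i^{\deg u-1}q^{e_r-\deg u}=h(q)+\kappa(q)(a_i-q)+O(\eps^2).\]
So \eqref{star} gives, for $b\in\{0,1\}$,
\begin{equation}\label{hav}
\av_jx_{ij}^bh_{ij}(x)=a_i^b\big[h(q)+\kappa(q)(a_i-q)\big]+O(\eps^2).
\end{equation}
On the other hand $h_{ij}(x)=I'(m_{ij})=I'(q)+I''(q)U_{ij}+O(\eps^2)$. Averaging this over all pairs, and \eqref{hav} with $b=0$ over $i$, gives $h(q)=I'(q)+O(\eps^2)$. This is the bound on $L'(q)$.

Finally, $e^{h_{ij}(x)}=e^{I'(q)}\big(1+h_{ij}(x)-I'(q)+O(\eps^2)\big)$. So by \eqref{hav},
\[\av_j(1-x_{ij})e^{h_{ij}(x)}=(1-a_i)\exp\{I'(q)+\kappa(q)(a_i-q)+O(\eps^2)\}.\]
Write $1-a_i=a_ie^{-I'(a_i)}$ and expand $I'(a_i)$ about $q$ to obtain \eqref{birth}.
\end{proof}

The third lemma turns \eqref{birth} into a conditional local limit theorem. Recovering a law from the ratios of its neighboring values is a familiar device in the study of degree sequences; see for example \cite{LW}.

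\begin{lem}\label{local}
Let $p$ be a stable phase, let $q'$ be the edge density of $y$, and put
\[g(k)=\exp\Big\{-\frac{(k-Nq')^2}{2Ns(q')^2}\Big\}.\]
There is $c_1>0$ such that, for $\log n\le\ell\le c_1n$ and $\zeta=\ell^{3/2}/\sqrt n$, the following holds with $\P_p$-probability at least $1-e^{-\ell}$. For all $0\le k\le N$ and all $\tau\le\sqrt\ell$,
\begin{align}
\P_p(d_1=k\mid y)&=\frac{g(k)}{s(q')\sqrt{2\pi N}}\,e^{O(\zeta)}+O(e^{-6\ell}),\label{llt}\\
\P_p(|T_1|>\tau\mid y)&=\Psi(\tau)e^{O(\zeta)}+O(e^{-5\ell}).\label{tail}
\end{align}
\end{lem}

\begin{proof}
Let $\cG=\cG_{10\ell}$ and $\eps=\sqrt{\ell/n}$, so that $\zeta=n\eps^3=\eps\ell$. By Markov's inequality, $\P_p(\cG^c\mid y)\le e^{-9\ell}$ with probability at least $1-e^{-\ell}$. Fix such a $y$. It has a completion satisfying \eqref{hyp}, so all its completions lie in $B_p$.

Write $P(k)=\P_p(d_1=k\mid y)$. Each completion with $d_1=k+1$ arises in $k+1$ ways by adding an edge to one with $d_1=k$. Therefore
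\[(k+1)P(k+1)=\E_p\Big[1\{d_1=k\}\sum_{j\ge2}(1-x_{1j})e^{h_{1j}(x)}\ \Big|\ y\Big].\]
The event $\cG^c$ contributes $O(ne^{-9\ell})$. On $\cG$ use \eqref{birth}, together with $|q-q'|\le2/n$ and $k/(k+1)=1+O(1/n)$. This gives, for every $0\le k<N$,
\begin{equation}\label{rec}
P(k+1)=\rho_kP(k)+O(e^{-8\ell}),\qquad\rho_k=\frac{g(k+1)}{g(k)}\,e^{O(\eps^2)}.
\end{equation}
The numbers $\rho_k$ are bounded away from $0$ and $\infty$.

Choose $C_2$ so large that $|k-Nq'|>C_2N\eps$ implies both $\{d_1=k\}\subset\cG^c$ and $g(k)\le e^{-9\ell}$. Inside the window $|k-Nq'|\le C_2N\eps$, iterate \eqref{rec} outwards from $k_0=\lfloor Nq'\rfloor$ in both directions. The factors $e^{O(\eps^2)}$ accumulate to $e^{O(\zeta)}$. There are at most $n$ additive errors. Since $g$ decreases away from $Nq'$, each of them is multiplied by at most $Ce^{C\zeta}$, which is at most $Ce^\ell$ for small $c_1$. Hence
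\[P(k)=P(k_0)g(k)e^{O(\zeta)}+O(e^{-6\ell}).\]
This also holds outside the window, where $P(k)$ and $g(k)$ are at most $e^{-9\ell}$. Now sum over $k$. As $\sum_kg(k)=s(q')\sqrt{2\pi N}(1+O(n^{-1/2}))$ and $\zeta\ge n^{-1/2}$, this determines $P(k_0)$ and proves \eqref{llt}.

For \eqref{tail}, note that $T_1=(d_1-Nq')/(s(q')\sqrt N)+O(n^{-1/2})$. Sum \eqref{llt} over the two tails and compare with the Gaussian integral. The part of that integral corresponding to $k\notin[0,N]$ is $O(e^{-cn})$, which is $O(e^{-5\ell})$ for small $c_1$. Shifting $\tau$ by $O(n^{-1/2})$ changes $\Psi(\tau)$ by a factor $e^{O(\eps)}$, and \eqref{tail} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cramer}]
For fixed $k$ let $Q_k(\tau)=\P_p(|T_1|>\tau,\dots,|T_k|>\tau)$, with $Q_0=1$. Deleting all edges at vertex $1$ changes $q$ by $O(1/n)$, and changes $\bar d$ and each $d_i$, $i\ge2$, by $O(1)$. So each $T_i$ with $i\ge2$ is within $\gamma=C/\sqrt n$ of a function of $y$. Conditioning on $y$, and using \eqref{tail} and exchangeability, gives for $\tau\le\sqrt\ell$
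\[Q_{k-1}(\tau+2\gamma)\Psi(\tau)e^{-C\zeta}-Ce^{-\ell}\le Q_k(\tau)\le Q_{k-1}(\tau-2\gamma)\Psi(\tau)e^{C\zeta}+Ce^{-\ell}.\]
For $\tau\ge0$ take $\ell=2k(\tau^2+\log n)$ and iterate. This gives $Q_k(\tau)=\Psi(\tau)^ke^{O_k(\zeta)}+O_k(e^{C_k\zeta-\ell})$. If $\tau\le c_k\sqrt n$ with $c_k$ small, then $\ell\le c_1n$ and both multiples of $\zeta$ are at most $\ell/4$ in absolute value. Since $\Psi(\tau)\ge ce^{-\tau^2}$, the additive error is then $O_k(n^{-k})$ times the main term. Thus
\begin{equation}\label{joint}
Q_k(\tau)=\Psi(\tau)^k\exp\Big\{O_k\Big(\frac{\tau^3+\log^{3/2}n}{\sqrt n}\Big)\Big\},\qquad0\le\tau\le c_k\sqrt n.
\end{equation}

It suffices to prove \eqref{main} along sequences $\tau_n\in[0,c\sqrt n]$ for which $\mu_n=n\Psi(\tau_n)$ has a limit $\mu\in[0,\infty]$, with $c$ and $C$ not depending on the sequence.
\begin{itemize}
\item If $0<\mu<\infty$, then $\tau_n=O(\sqrt{\log n})$. By \eqref{joint}, the $k$th factorial moment of $\#\{i:|T_i|>\tau_n\}$ tends to $\mu^k$. So this count converges to a Poisson variable with mean $\mu$, and the ratio in \eqref{main} tends to $1$.
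\item If $\mu=\infty$, the probability tends to $1$ by the previous case and monotonicity in $\tau$.
\item If $\mu=0$, the probability lies between $nQ_1-n^2Q_2$ and $nQ_1$, and \eqref{joint} gives $nQ_2/Q_1\le C\mu_n\exp(C\tau_n^3/\sqrt n)$. This tends to $0$. Indeed, for $\tau_n\le n^{1/6}$ the exponential is bounded, while for $n^{1/6}\le\tau_n\le c\sqrt n$ with $c$ small the expression is at most $Cne^{-\tau_n^2/4}$. So the probability is $(1+o(1))nQ_1$, and \eqref{main} follows from \eqref{joint} with $k=1$.
\end{itemize}

Since $n\Psi(b_n+z/b_n)\to e^{-z}$, \eqref{main} gives \eqref{gumbel} with $s(q)$ in place of $s(p)$. By \eqref{phase}, $q\to p$ in probability. By Lemma \ref{second}, $L'(q)=O(\log n/n)$ with probability tending to $1$. The analytic function $L'$ has a zero of finite order at $p$, so $|q-p|\le n^{-c}$ with probability tending to $1$. As $b_n\sim\sqrt{2\log n}$, this allows $s(q)$ to be replaced by $s(p)$. If $p$ is not critical the zero is simple, and then $\bar d=Np+O(\log n)$ with probability tending to $1$.
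\end{proof}

The last proof shows that rewiring one vertex to scaled degree $a$ costs a factor no worse than $n^{-1/2}$, while there are $n$ vertices to choose from.

\begin{proof}[Proof of Theorem \ref{hub}]
Choose $0<\delta<\min(\delta_0,|a-p|/4)$ such that $|L'(z)|\ge c|z-p|$ for $|z-p|\le\delta$. Suppose that $\P_p(\max_i|a_i-p|\le\delta)\ge2\theta>0$ along a subsequence. Constants below may depend on $\theta$, and $F$ ranges over graphs with at most $\max_r|V(G_r)|$ vertices.

Integrating the tails in Lemma \ref{replace} gives
\[\E_p\|R\|_2^2\le C/n,\qquad\E_p|t(F,x)-t(F,m)|\le C/n.\]
The same lemma gives $\|R\|_\infty\le\delta_0$ with probability tending to $1$. Let $A$ be the event that \eqref{hyp} holds, $\max_i|a_i-p|\le\delta$, $\|R\|_2^2\le K/n$, and $|t(F,x)-t(F,m)|\le K/n$ for every $F$. It is permutation invariant, and $\P_p(A)\ge\theta$ for a large constant $K$.

On $A$, taking $F$ to be an edge gives $\bar U=O(1/n)$, and so Lemma \ref{det} gives $\|U\|_2^2=O(1/n)$. Expand $m=q+U$ in $t(F,m)$. The linear terms are multiples of $\bar U$, and the higher terms are bounded by $\|U\|_2^2$ by Cauchy--Schwarz. Thus $t(F,x)=q^{|E(F)|}+O(1/n)$. In particular $\av_{ij}h_{ij}(x)=h(q)+O(1/n)$. By Taylor's theorem, the same average equals $\av_{ij}I'(q+U_{ij})=I'(q)+O(1/n)$. So $L'(q)=O(1/n)$, and on $A$,
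\begin{equation}\label{exact}
q=p+O(1/n),\qquad t(F,x)=p^{|E(F)|}+O(1/n).
\end{equation}
The second estimate also holds for $y$, as deleting a vertex changes a density by $O(1/n)$.

For a set of graphs $A'$ write $Z(A')=\sum_{x\in A'}e^{H(x)}$, and let $\Ent$ denote Shannon entropy. Any law $\nu'$ supported on $A'$ satisfies $\log Z(A')\ge\E_{\nu'}H+\Ent(\nu')$, with equality for $\nu'=\P(\cdot\mid A')$. Let $\nu=\P(\cdot\mid A)$, and put $X=\E_\nu H_0(y)+\Ent_\nu(y)$. By exchangeability, $\E_\nu t_1(G_r^u,x)=\E_\nu t(G_r,x)$ and $\E_\nu x_{1j}=\E_\nu q$. So \eqref{split}, \eqref{Lp}, \eqref{exact} and subadditivity of entropy give
\[\log Z(A)\le X+N\Lambda_p(p)+O(1).\]

Let $A_i$ be the set of graphs in $B_p$ in which $i$ is the only vertex whose scaled degree differs from $p$ by more than $2\delta$. Draw $y$ from $\nu$, and join vertex $1$ to an independent uniformly chosen set of $k=\lfloor Na\rfloor$ vertices. The resulting law $\nu'$ is supported on $A_1$. By \eqref{exact} and Stirling's formula,
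\[\E_{\nu'}t_1(G_r^u,x)=a^{\deg u}p^{e_r-\deg u}+O(1/n),\qquad\log\binom Nk\ge-NI(a)-\tfrac12\log n-O(1).\]
Consequently
\[\log Z(A_1)\ge X+N\Lambda_p(a)-\tfrac12\log n-O(1).\]
As $J_p(a)=0$ means $\Lambda_p(a)=\Lambda_p(p)$, it follows that $\P_p(A_1)\ge cn^{-1/2}\P_p(A)$. The sets $A_1,\dots,A_n$ are disjoint and equally likely, so $1\ge c\theta\sqrt n$. This is a contradiction.
\end{proof}

\section{Examples}

\subsection{The two star model}
The model of \cite{M}, with parameters $(\theta_1,\theta_2)$, has
\[H(x)=\frac{2\theta_2}N\sum_id_i(d_i-N)+\theta_1\sum_id_i.\]
It corresponds to $G_2=K_{1,2}$ and $\beta=(\theta_1-2\theta_2,\,2\theta_2)$, and
\[J_p(a)=D(a\|p)-2\theta_2(a-p)^2,\qquad s(p)^2=\frac{p(1-p)}{1-4\theta_2p(1-p)}.\]
If $\theta_2<0$, Jensen's inequality gives $\cF(W)\le L(\iint W)$, with equality only for constant $W$. So by Proposition \ref{stable}, every maximizer is a stable phase, for every $(\theta_1,\theta_2)\in\R^2$.

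With $w=2z-1$, the function $2L(z)$ equals the Curie--Weiss functional $\theta_1w+\theta_2w^2-I(z)$ up to a constant. It has two maximizers $p$ and $1-p$ on the half line $\Theta_2=\{\theta_1=0,\ \theta_2>1/2\}$, and a unique maximizer $p$ elsewhere. For $0<\delta<\max(p,1-p)$ put
\[c_p(\delta)=\inf_{|a-p|>\delta}\big\{D(a\|p)-2\theta_2(a-p)^2\big\}>0.\]
Theorem \ref{rate} gives
\[\P\Big(\max_i\Big|\frac{d_i}{n-1}-p\Big|>\delta\Big)=
\begin{cases}
e^{-nc_p(\delta)+o(n)}&\text{off }\Theta_2,\\[2pt]
\frac12+e^{-nc_p(\delta)+o(n)}&\text{on }\Theta_2,\text{ for }\delta<|1-2p|.
\end{cases}\]
For the second line, $H$ is invariant under complementation, so by \eqref{CD} each phase has probability $\frac12+O(e^{-cn^2})$. In the phase $1-p$ one has $|q-p|>\delta$, and hence the event, outside a set of probability $e^{-cn^2}$.

These are the two main theorems of \cite{M} with exact exponents, extended to the whole plane. At the critical point $(0,1/2)$ one has $p=1/2$ and $s(p)^2=1/2$. There Theorem \ref{cramer} gives $\max_i|d_i-\bar d|/\sqrt{n\log n}\to1$ in probability, with Gumbel fluctuations.

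\subsection{The edge triangle model}
For $G_2=K_3$,
\[J_p(a)=D(a\|p)-3\beta_2p(a-p)^2,\qquad s(p)^2=\frac{p(1-p)}{1-6\beta_2p^2(1-p)}.\]
By Proposition \ref{stable}, every constant phase is stable, whatever the sign of $\beta_2$. So uniform concentration with the exact exponent, and Theorem \ref{cramer}, hold in each phase for all $\beta_2\ge0$, and in each constant phase for $\beta_2<0$.

\subsection{A model in which concentration fails}
Let $G_2=K_{1,2}$, let $G_3$ consist of two disjoint edges, and take
\[\beta=\big(-\tfrac12\log3,\ 2\log3,\ -2\log3\big).\]
To leading order, this model rewards the variance of the degrees.

\begin{prop}
In this model $\dc(x,1/4)\to0$ and $\max_id_i/n\to3/4$ in probability.
\end{prop}

\begin{proof}
Put $p=1/4$ and $j(a)=D(a\|p)-2(\log3)(a-p)^2$. The derivative $j'(a)=I'(a)-4(\log3)(a-\frac12)$ is odd about $1/2$, is strictly convex on $(1/2,1)$, and vanishes at $1/2$ and $3/4$. Hence $j\ge0$, with zeros exactly at $1/4$ and $3/4$. (This is a case of a classical inequality of Hoeffding \cite{H}.)

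For a graphon $W$ let $d_W(z)=\int W(z,z')\,dz'$ and $\bar W=\iint W$. Projecting onto functions of a single coordinate gives $\iint(W-p)^2\ge(\bar W-p)^2+2\Var(d_W)$. Therefore
\[\cF(W)-\cF(p)=2(\log3)\Var(d_W)-\frac12\iint D(W\|p)\le-(\log3)(\bar W-p)^2-\frac12\iint j(W).\]
The right side is negative unless $W\in\{1/4,3/4\}$ almost everywhere and $\bar W=1/4$, that is, unless $W=p$. So $\cM=\{p\}$, which gives the first claim.

By \eqref{Jp}, $J_p=j$ and $J_p''(p)=16/3-4\log3>0$. Also $L''(p)=-I''(p)/2<0$. By Theorem \ref{rate}, with probability tending to $1$ every $a_i$ is close to $1/4$ or to $3/4$. By Theorem \ref{hub}, with probability tending to $1$ they are not all close to $1/4$.
\end{proof}

\section{Conclusion}
Within a phase, the function $J_W$ gives the exact exponent for the extreme degrees. In a stable phase its curvature also gives their Gumbel limit. The question of \cite{M} has a positive answer for almost every parameter with a constant maximizer, and a negative answer in general, even when the maximizer is unique and constant.

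Two things are not settled here. For non constant phases only Theorem \ref{rate} is proved, and the zeros of $J_W$ are not identified. For constant phases, Theorem \ref{hub} does not cover $L''(p)=0$, and neither Theorem \ref{cramer} nor Theorem \ref{hub} covers $J_p''(p)=0$. By Proposition \ref{stable}, these gaps for constant phases concern only models whose interactions take both signs.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{det}]
Constants in this proof do not depend on $\delta_0\le1$, and $n\ge1/\delta_0$.

The first step is to show that $\|U\|_\infty\le C\delta_0$. Fix $i$ and signs $\epsilon_j\in\{-1,1\}$. The quantity $\av_j\epsilon_jt_{ij}(G_r^{uv},x)$ is an average over injections with $\varphi(u)=i$, carrying the weight $\epsilon_{\varphi(v)}$. Replace $x$ by $p$ on the edges avoiding $u$, one at a time. As in \eqref{lip}, each replacement costs $O(\dc(x,p)+1/n)$. Since $u$ and $v$ are not adjacent in $G_r^{uv}$, what remains is
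\[(\av_j\epsilon_j)\,a_i^{\deg u-1}p^{e_r-\deg u}+O(1/n)=(\av_j\epsilon_j)\,p^{e_r-1}+O(\delta_0).\]
Taking $\epsilon_j$ to be the sign of $h_{ij}(x)-h(p)$ gives $\av_j|h_{ij}(x)-h(p)|\le C\delta_0$. As $\sigma(h(p))=p$, it follows that $\av_j|m_{ij}-p|\le C\delta_0$ for every $i$.

Every edge of $G_r^{uv}$ has an endpoint which is not a root. So the last bound gives $h_{ij}(m)=h(p)+O(\delta_0)$ for every pair. Together with $\|R\|_\infty\le\delta_0$ and $|q-p|\le\delta_0$, this yields
\begin{equation}\label{apriori}
\max_{i\ne j}|h_{ij}(x)-h(q)|\le C\delta_0,\qquad\|U\|_\infty\le C\delta_0.
\end{equation}

The second step is to linearize. Let $\|\cdot\|$ be either of the two norms. Replacing each entry of a matrix by its row average does not increase it. Put
\[U_i=\av_jU_{ij},\qquad\vartheta=\delta_0\|U\|+\|R\|+|\bar U|+1/n.\]
Expand $m=q+U$ in $t_{ij}(G_r^{uv},m)$. Up to $O(1/n)$, a term with exactly one factor $U$ equals $q^{e_r-2}$ times $U_i$, $U_j$ or $\bar U$, according as that edge contains $u$, contains $v$, or contains neither. There are $\deg u-1$ edges of the first kind and $\deg v-1$ of the second. A term with at least two such factors is bounded by
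\[C\|U\|_\infty\big(\av_k|U_{ik}|+\av_k|U_{jk}|+\av_{kk'}|U_{kk'}|\big),\]
and by \eqref{apriori} this matrix has norm at most $C\delta_0\|U\|$. Summing as in \eqref{field},
\[h_{ij}(x)=h(q)+\kappa(q)(U_i+U_j)+S_{ij},\qquad\|S\|\le C\vartheta.\]

Now apply $\sigma$. By \eqref{apriori}, the Taylor remainder has norm at most $C\delta_0(\|U\|+\vartheta)\le C\vartheta$. Also $\sigma'(h(q))\kappa(q)=\alpha+O(\delta_0)$, where $\alpha=p(1-p)\kappa(p)$. Hence
\begin{equation}\label{fix}
U_{ij}=\sigma(h(q))-q+\alpha(U_i+U_j)+S'_{ij},\qquad\|S'\|\le C\vartheta.
\end{equation}
Averaging \eqref{fix} over all pairs gives $|\sigma(h(q))-q|\le C\vartheta$. Averaging it over $j$ alone then shows that the matrix with entries $(1-\alpha)U_i$ has norm at most $C\vartheta$. By \eqref{Jp}, $1-\alpha=p(1-p)J_p''(p)>0$. Substituting both bounds into \eqref{fix} gives $\|U\|\le C\vartheta$. Choose $\delta_0$ with $C\delta_0\le1/2$ and absorb the term $C\delta_0\|U\|$ into the left side.
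\end{proof}

\begin{thebibliography}{99}
\bibitem{B} B. Bollob\'as, The distribution of the maximum degree of a random graph, \emph{Discrete Math.} 32 (1980).
\bibitem{BNN} G. Bresler, D. Nagaraj and E. Nichani, Metastable mixing of Markov chains: efficiently sampling low temperature exponential random graphs, \emph{Ann. Appl. Probab.} 34 (2024); arXiv:2208.13153.
\bibitem{C} S. Chatterjee, Stein's method for concentration inequalities, \emph{Probab. Theory Related Fields} 138 (2007).
\bibitem{CDey} S. Chatterjee and P. S. Dey, Applications of Stein's method for concentration inequalities, \emph{Ann. Probab.} 38 (2010).
\bibitem{CD} S. Chatterjee and P. Diaconis, Estimating and understanding exponential random graph models, \emph{Ann. Statist.} 41 (2013).
\bibitem{CV} S. Chatterjee and S. R. S. Varadhan, The large deviation principle for the Erd\H os--R\'enyi random graph, \emph{European J. Combin.} 32 (2011).
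\bibitem{FK} A. Frieze and R. Kannan, Quick approximation to matrices and applications, \emph{Combinatorica} 19 (1999).
\bibitem{GN} S. Ganguly and K. Nam, Sub-critical exponential random graphs: concentration of measure and some applications, arXiv:1909.11080.
\bibitem{H} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963).
\bibitem{LW} A. Liebenau and N. Wormald, Asymptotic enumeration of graphs by degree sequence, and the degree sequence of a random graph, \emph{J. Eur. Math. Soc.} 26 (2024).
\bibitem{LLL} H.-L. Liu, S.-H. Liu and D. Lu, Fluctuations of subgraph counts in exponential random graphs, arXiv:2610.28078.
\bibitem{Lov} L. Lov\'asz, \emph{Large Networks and Graph Limits}, American Mathematical Society, 2012.
\bibitem{MZ} J.-S. Miao and Y.-K. Zhao, Quantitative non-Gaussian and Gaussian approximation for exponential random graphs in the single-phase critical regime, arXiv:2611.05318.
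\bibitem{MW} Satyaki Mukherjee and V. Winstein, Approximate FKG inequalities for phase-bound spin systems, with applications to central limit theorems for exponential random graphs, arXiv:2601.07169.
\bibitem{M} Sumit Mukherjee, Phase transition in the two star Exponential Random Graph Model, arXiv:1310.4164.
\bibitem{MX} Sumit Mukherjee and Y. Xu, Statistics of the two-star ERGM, \emph{Bernoulli} 29 (2023); arXiv:1310.4526.
\bibitem{SS} H. Sambale and A. Sinulis, Logarithmic Sobolev inequalities for finite spin systems and applications, \emph{Bernoulli} 26 (2020).
\bibitem{W} V. Winstein, Quantitative central limit theorems for exponential random graphs, arXiv:2507.10531.
\end{thebibliography}

\end{document}
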